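# Minimax rates for genewise variance estimation with correlated replications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-way nonparametric model of Fan, Feng and Niu, the genewise standard deviation is one of two roots of a quadratic equation. We show that choosing between the roots can determine the minimax rate. Consider one array with $N$ genes, a fixed number of replications, Gaussian errors with known correlation $\rho$, i.i.d. intensities with known density, and a standard deviation function with values in $[a,b]$. For Hölder classes, $\rho\ne a/b$, and every density on the line that varies by a bounded factor over unit intervals, we determine the minimax mean integrated squared error up to constants. For logistic intensities, two derivatives and unrestricted gene effects, its order is $N^{-4/5}$ if $\rho<a/b$ and $N^{-1/2}$ if $\rho>a/b$. Further derivatives do not improve the second rate. With two derivatives and gene effects bounded by $A\ge1$, that rate becomes $N^{-4/5}\min(A,N^{1/4})^{6/5}$, so removing bounded gene effects by differencing loses a power of $N$. For monotone functions, unrestricted gene effects and any intensity density, the rate changes from $N^{-2/3}$ to $N^{-1/2}$ at the same threshold.

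## 1. Introduction

A microarray measures thousands of genes, each only a few times. Tests for differential expression therefore need variance estimates that pool information across genes. One way to pool is to let the variance depend on the spot intensity. Fan, Feng and Niu (2010), abbreviated FFN below, studied the model

$$
Y_{gi}=\alpha_g+\sigma(X_{gi})\epsilon_{gi},\qquad g=1,\dots,N,\quad i=1,\dots,I. \tag{1}
$$

Here $Y_{gi}$ is a log-ratio and $X_{gi}$ is a log-intensity. The gene effects $\alpha_g$ are incidental parameters in the sense of Neyman and Scott (1948). The errors within a gene have a common correlation $\rho$, as in Smyth, Michaud and Scott (2005).

For $I\ge3$, FFN remove $\alpha_g$ by centering. They combine the squared residuals into a response whose regression on $X_{gi}$ is

$$
\eta^2(x)=\{\sigma(x)-\rho\sigma_1\}^2+\rho(1-\rho)\sigma_1^2,\qquad \sigma_1=E\sigma(X). \tag{2}
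$$

They prove pointwise asymptotic normality of a local linear estimator of $\eta^2$, with squared error of order $N^{-4/5}$ at the best bandwidth. They then solve (2) by taking the larger root. This root is $\rho\sigma_1+|\sigma(x)-\rho\sigma_1|$, which differs from $\sigma(x)$ wherever $\sigma(x)<\rho\sigma_1$.

One might expect that a better choice of root would give the usual rate for the mean integrated squared error, the criterion in FFN's simulations. We show that in general no estimator achieves that rate uniformly, even when $\rho$ is known. Suppose that $\sigma$ is constant outside a set of probability $t$ and the gene effects are unrestricted. Then only genes with two intensities in that set help to distinguish the roots. There are about $Nt^2$ such genes, so the choice cannot be made reliably when $t$ is of order $N^{-1/2}$. We turn this observation into matching upper and lower bounds, which also show how the size of the gene effects enters the rate.

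Earlier minimax theory for variance estimation concentrates on the effect of an unknown mean function. See Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020), and Aronow and Lopatto (2026). There, slow rates are caused by a rough mean, whereas in (1) the mean can be removed exactly. Carroll and Wang (2008) let the variance depend on an unobserved expression level, which gives a measurement error problem. Ray and Schmidt-Hieber (2016) study nonlinear inverse problems whose local rates depend on the value of the unknown function. The effect of low design density in ordinary regression is treated by Kohler, Krzyżak and Walk (2009) and Zamolodtchikov (2026), among others. We know of no earlier lower bound arising from the two roots of (2).

Section 2 states the bounds and describes the estimator. Section 3 evaluates the rates in examples and compares them with the procedures of FFN. Section 4 summarizes, and the Appendix contains the proofs.

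## 2. Minimax estimation of genewise variance

### 2.1. Model and risk

We assume the following throughout.

1. The $X_{gi}$ are i.i.d. with known density $f$ and law $P$, and are independent of the errors.
2. The vectors $(\epsilon_{g1},\dots,\epsilon_{gI})$ are i.i.d. centered Gaussian with unit variances and known common correlation $\rho\in(-1/(I-1),1)$, where $I\ge2$.
3. The function $\sigma$ takes values in $[a,b]$, where $0<a<b<\infty$.
4. The gene effects are deterministic and $\max_g|\alpha_g|\le A$, where $1\le A\le\infty$. The case $A=\infty$ is that of FFN.

Write $\|\cdot\|$ for the norm of $L^2(P)$ or $L^2(P\otimes P)$. The minimax risk over a class $\mathcal F$ is

$$
R_N(\mathcal F,A)=\inf_{\hat\sigma}\ \sup_{\sigma\in\mathcal F}\ \sup_{\max_g|\alpha_g|\le A}E\|\hat\sigma^2-\sigma^2\|^2 .
$$

For $s,L>0$, let $\mathcal H$ be the class of functions $\sigma:\mathbb R\to[a,b]$ with

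$$
|\sigma^{(k)}(x)-\sigma^{(k)}(y)|\le L|x-y|^{s-k},\qquad k=\lceil s\rceil-1,
$$

and put $\gamma=2s/(2s+1)$. Let $\mathcal M$ be the class of nonincreasing functions from $\mathbb R$ to $[a,b]$. Constants in $\lesssim$ and $\asymp$ never depend on $N$ or $A$.

### 2.2. A reflection example

Given the intensities, the differences within a gene are centered Gaussian. Their joint law is determined by the pairwise variances $V_\sigma(X_{gi},X_{gj})$, where

$$
V_\sigma(x,y)=V\{\sigma(x),\sigma(y)\},\qquad V(v,w)=v^2+w^2-2\rho vw .
$$

Since $V(v,\mu)=(v-\rho\mu)^2+(1-\rho^2)\mu^2$, a comparison with a replication of standard deviation $\mu$ cannot distinguish $v$ from its reflection about $\rho\mu$.

**Theorem 1.** *Let $\sigma$ and $\tau$ take values in $[a,b]$, equal a constant $\mu$ outside a set $T$, and satisfy $|\sigma-\rho\mu|=|\tau-\rho\mu|$ everywhere. Then, for all $N$ and $I$,*

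$$
R_N(\{\sigma,\tau\},\infty)\ge\frac14\|\sigma^2-\tau^2\|^2\left\{1-N\binom I2P(T)^2\right\}.
$$

For example, take $\rho=0.69$, the value FFN estimate from their thirty arrays. Let $\sigma\equiv1$, and let $\tau$ equal $0.38$ on $T$ and $1$ elsewhere. If $P(T)=1/(I\sqrt N)$, about $\sqrt N$ spots have their variance reduced almost sevenfold. Even so, the factor in braces is at least $1/2$.

### 2.3. Smooth variance functions

We consider densities satisfying

$$
f(x)\le\Lambda f(y)\quad\text{whenever }|x-y|\le1. \tag{3}
$$

The logistic, Laplace and Student densities are examples. Define

$$
\lambda(S)=P(S)+A^{-2},\qquad
\Psi_N(A)=\sup_S\int_S\frac{f(x)\,dx}{\{1+N\lambda(S)f(x)\}^{\gamma}},
$$

where the supremum is over Borel sets.

**Theorem 2.** *Assume (3).*

*(i) If $\rho>a/b$, then $R_N(\mathcal H,A)\asymp\Psi_N(A)$.*

*(ii) If $\rho<a/b$, then $R_N(\mathcal H,A)\asymp\int f(x)\{1+Nf(x)\}^{-\gamma}dx$.*

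*Both statements hold for all $N\ge1$ and $1\le A\le\infty$, with constants depending only on $s,L,a,b,\rho,I,\Lambda$.*

Part (ii) is the familiar regression rate with local sample size $Nf(x)$. In part (i), the sample size on a least favorable set $S$ is multiplied by $\lambda(S)$. The term $P(S)$ reflects the chance that a second replication also falls in $S$. The term $A^{-2}$ measures the information that differencing discards.

### 2.4. Monotone variance functions

The slower rate does not require a design with tails. The next result includes uniform intensities.

**Theorem 3.** *Let $f$ be any density.*

*(i) If $\rho>a/b$ and $A\ge N^{1/4}$, then $R_N(\mathcal M,A)\asymp N^{-1/2}$.*

*(ii) If $\rho<a/b$, then $R_N(\mathcal M,A)\asymp N^{-2/3}$ for every $A$.*

*The constants depend only on $a,b,\rho,I$.*

### 2.5. An estimator attaining the bounds

The estimator uses two replications per gene. For a set $S$, it fits one of the regressions

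$$
E\{(Y_{g1}-Y_{g2})^2\mid X_{g1}=x,X_{g2}=y\}=V_\sigma(x,y),\qquad x,y\in S, \tag{4}
$$

$$
E\{(Y_{g1}^2-Y_{g2}^2)/A\mid X_{g1}=x\}=\{\sigma^2(x)-\|\sigma\|^2\}/A,\qquad x\in S. \tag{5}
$$

It uses (5) only when $A$ is finite and $P(S)$ is small compared with $A^{-2}$.

Regression (4) separates two candidates stably on any set where their average is nearly constant. These sets are unknown. We therefore fit many sets and choose one function that agrees with all the fits, each within its own tolerance. The tolerances are weights of the kind used in model selection (Barron, Birgé and Massart, 1999). A counting argument shows that this search costs only a constant factor.

## 3. Examples and comparisons

### 3.1. Rates for particular designs

**Corollary 1.** *Let $\rho>a/b$. Constants may also depend on the design in (a)–(c), and on the interval in (d).*

*(a) If $f(x)\asymp e^{-|x|}$ and $s\ge1/2$, then*

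$$
R_N(\mathcal H,A)\asymp N^{-2s/(2s+1)}\min(A,N^{1/4})^{(4s-2)/(2s+1)} .
$$

*In particular, $R_N(\mathcal H,\infty)\asymp N^{-1/2}$. For $s<1/2$, the order is $N^{-\gamma}$ for every $A$.*

*(b) If $f(x)\asymp(1+|x|)^{-1-\beta}$ with $\beta>0$, then $R_N(\mathcal H,\infty)\asymp N^{-\min\{\gamma,\,\beta/(2\beta+1)\}}$.*

*(c) If $f$ is standard normal and $s\ge1/2$, then $N^{-1/2}e^{-C\sqrt{\log N}}\lesssim R_N(\mathcal H,\infty)\lesssim N^{-1/2}$.*

*(d) Let $s\ge1/2$, and fix a sufficiently long bounded interval. The supremum of $R_N(\mathcal H,\infty)$ over continuous densities supported in that interval has order $N^{-1/2}$.*

### 3.2. Comparison with difference-based procedures

Take logistic intensities and $s=2$. If $\rho<a/b$, Theorem 2(ii) gives the order $N^{-4/5}$. For $\rho=0.69$, this condition fails once the class allows a ratio of standard deviations $b/a\ge1.45$. In the following remarks, $\rho>a/b$.

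**Remark 1 (removing the gene effects).** Consider an estimator that uses the responses only through differences within genes, such as that of FFN with the true $\rho$ inserted. Its risk does not depend on the gene effects. Its maximal risk over $\mathcal H$ is therefore at least of order $N^{-1/2}$, even when all gene effects vanish. By Corollary 1(a), the order $N^{-4/5}$ is attainable for any fixed finite $A$.

**Remark 2 (a second array).** FFN use several arrays to estimate $\rho$, and then average the variance estimates from the separate arrays. With $\rho$ known, such an average is a difference-based estimator for $NJ$ genes, where $J$ is the number of arrays. Its maximal risk is at least of order $(NJ)^{-1/2}$. In contrast, one spot per gene from each of two independent arrays with common gene effects follows (1) with $I=2$ and correlation zero. Theorem 2(ii) then gives $N^{-4/5}$.

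**Remark 3 (knowing the root).** On the subclass where $\sigma\ge\rho\sigma_1+c$ for a fixed $c>0$, the upper bound of Theorem 2(ii) holds with the same proof. FFN's simulated function satisfies such an inequality: its minimum is about $0.387$, while $\rho\sigma_1\le0.338$ in all their settings. Our least favorable functions vary with $N$, so the lower bounds do not conflict with their pointwise limit theorem for the estimator of $\eta^2$.

## 4. Summary

With unrestricted gene effects and $\rho>a/b$, the two roots of the variance equation limit the integrated squared error to order $N^{-1/2}$. This order is exact for monotone functions, and for Hölder functions with $s\ge1/2$ under exponential tails. For Hölder classes, Theorem 2 gives the order for every design satisfying (3) and every bound on the gene effects.

We have not treated the boundary $\rho=a/b$, or the monotone class with $\rho>a/b$ and $A<N^{1/4}$. The estimator uses $f$, $\rho$, $A$ and the function class, and it is not computationally practical. The lower bounds continue to hold when these quantities are unknown.

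## Appendix

Truncating an estimate to $[a,b]$ does not increase its loss. After truncation, $\|\hat\sigma^2-\sigma^2\|\asymp\|\hat\sigma-\sigma\|$, so we may use either loss. We write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Recall that $H$ bounds the total variation distance $\mathrm{TV}$, and that $H^2$ is subadditive over products.

The members of $\mathcal H$ have uniformly bounded derivatives up to order $\lceil s\rceil-1$ and share a modulus of continuity. We use two entropy bounds, valid for $0<\varepsilon\le1$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5).

- On an interval of length at most one, $\mathcal H$ has a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-1/s}$.
- For any probability measure $Q$, $\mathcal M$ has an $L^2(Q)$ $\varepsilon$-net of log-cardinality at most $C/\varepsilon$.

The first lemma describes the information in the differences.

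**Lemma 1.** *Let $Q$ be a probability measure and let $\sigma,\tau$ take values in $[a,b]$. Put $u=\sigma-\tau$, $m=(\sigma+\tau)/2$, $F=V_\sigma-V_\tau$ and $\omega=(1-\rho)a/8$. With constants depending only on $a,b,\rho$:*

*(i) If $m$ oscillates by at most $\omega$ on $S$, then $\iint_{S\times S}F^2\,dQ\,dQ\gtrsim Q(S)\int_Su^2dQ$.*

*(ii) With $Qm=\int m\,dQ$,*

$$
\iint F^2\,dQ\,dQ\asymp\int u^2\{(m-\rho Qm)^2+\rho^2\operatorname{var}_Q(m)\}\,dQ .
$$

*Proof.* Expanding $V$ gives

$$
F(x,y)=2G(x,y)+2G(y,x),\qquad G(x,y)=u(x)\{m(x)-\rho m(y)\}. \tag{6}
$$

For (i), put $U^2=Q(S)\int_Su^2dQ$ and fix $x_0\in S$. On $S\times S$, the factor $m(x)-\rho m(y)$ is within $2\omega$ of $(1-\rho)m(x_0)$. Also,

$$
\iint_{S\times S}\{u(x)+u(y)\}^2\,dQ\,dQ=2U^2+2\Big(\int_Su\,dQ\Big)^2\ge2U^2 .
$$

The norm of $F/2$ on $S\times S$ is thus at least $\{\sqrt2(1-\rho)a-4\omega\}U$, which proves (i).

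The right side of (ii) equals $\iint G^2$, so (6) gives the upper bound. For the lower bound, partition the line into a bounded number of sets $S_k$ on which $m$ oscillates by at most $\omega$. Let $J_{kl}=\iint_{S_k\times S_l}G^2$. If $Q(S_l)\le Q(S_k)$, part (i) gives

$$
J_{kl}\le4b^2Q(S_k)\int_{S_k}u^2dQ\lesssim\iint F^2 .
$$

Otherwise, (6) gives $J_{kl}\le\frac12\iint F^2+2J_{lk}$, and the preceding bound applies to $J_{lk}$. Summing over $k,l$ completes the proof. ∎

For finite $A$, let $\pi_A$ be the density $A^{-1}\cos^2(\pi z/2A)$ on $[-A,A]$, familiar from the van Trees inequality. For $v\in[a,b]^I$, let $Q_v$ be the law of $(\alpha+v_i\epsilon_i)_{i\le I}$, where $\alpha\sim\pi_A$ is independent of the errors. Part (ii) below is an application of Assouad's method (Tsybakov, 2009, Chapter 2).

**Lemma 2.** *(i) For $v,w\in[a,b]^I$,*

$$
H^2(Q_v,Q_w)\lesssim\sum_{i<j}\{V(v_i,v_j)-V(w_i,w_j)\}^2+A^{-2}|v-w|^2 .
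$$

*(ii) There is $c_0>0$ with the following property, for $1\le A\le\infty$. Let $\psi_1,\dots,\psi_n$ be nonzero on disjoint sets, and suppose $\sigma_e=\sigma_0+\sum_ke_k\psi_k\in\mathcal F$ for all $e\in\{-1,1\}^n$. If*

$$
\|V_{\sigma_e}-V_{\sigma_{e'}}\|^2+A^{-2}\|\psi_k\|^2\le c_0/N \tag{7}
$$

*whenever $e,e'$ differ only in coordinate $k$, then $R_N(\mathcal F,A)\gtrsim\sum_k\|\psi_k\|^2$.*

*Proof.* Under $Q_v$, the vector $D=(Y_i-Y_1)_{i\ge2}$ is centered Gaussian. Its covariance matrix is linear in the numbers $V(v_i,v_j)$, $i<j$, and has eigenvalues bounded away from zero and infinity. Hence the squared Hellinger distance between the two laws of $D$ is at most a constant times the first term in (i).

Gaussian regression gives $Y_1=\alpha+\beta_v^TD+\nu_v\zeta$, where $\zeta$ is standard normal and $\alpha,D,\zeta$ are independent. The coefficients $\beta_v$ and $\nu_v>0$ are smooth in $v$, hence Lipschitz on $[a,b]^I$. Furthermore,

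$$
H^2\{\pi_A,\pi_A(\cdot-z)\}\le z^2\int\{(\sqrt{\pi_A})'\}^2=\frac{\pi^2z^2}{4A^2}.
$$

Average over $\zeta$ and use the joint convexity of $H^2$. The two conditional laws of $Y_1$ given $D$ then have squared distance at most $CA^{-2}|v-w|^2(1+|D|^2)$. Integration over $D$ and the triangle inequality prove (i).

For (ii), we use the elementary two-point inequality

$$
\frac12\sum_{i=0}^1E_i\|\hat\theta-\theta_i\|^2\ge\frac14\|\theta_0-\theta_1\|^2\{1-\mathrm{TV}(P_0,P_1)\}. \tag{8}
$$

If $A=\infty$, replace it by a finite value for which (7) holds with $2c_0$. Draw the gene effects independently from $\pi_A$. By (i), averaged over the intensities, the laws of the full data at neighboring $e,e'$ have $\mathrm{TV}\le1/2$ when $c_0$ is small. Apply (8) to the loss on $\{\psi_k\ne0\}$, average over $e$, and sum over $k$. ∎

The last lemma constructs the estimator.

**Lemma 3.** *Let $\mathcal F$ be a class of $[a,b]$-valued functions, let $t_0\in(0,1]$, and let $\mathcal S$ be a finite family of Borel sets. Suppose that numbers $h_S$ satisfy:*

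*(a) $h_S\ge\log\{3+N\lambda(S)P(S)\}$ and $\sum_{S\in\mathcal S}\exp(-h_S)\le2$.*

*(b) For each $S$, some set of at most $\exp(h_S)$ functions with values in $[a,b]$ contains, for every $\sigma\in\mathcal F$, a function $\tau$ with $N\lambda(S)\int_S(\sigma-\tau)^2dP\le h_S$.*

*Then there is an estimator $\hat\sigma\in\mathcal F$ with the following property. For every $\sigma\in\mathcal F$ and all gene effects bounded by $A$, there is a random variable $\xi\ge0$ with $E\xi\le C$ such that, simultaneously for all $S\in\mathcal S$,*

$$
\iint_{S\times S}(V_{\hat\sigma}-V_\sigma)^2\,dP\,dP\le C\frac{h_S+\xi}{N}\qquad\text{if }P(S)\ge t_0A^{-2}, \tag{9}
$$

$$
\int_S(\hat\sigma-\sigma)^2dP\le CA^2\frac{h_S+\xi}{N}+\frac{2b^2t_0}{a^2}\|\hat\sigma-\sigma\|^2\qquad\text{otherwise.} \tag{10}
$$

*Proof.* For a set of the first kind, let $Z_g$ be the response in (4), multiplied by $\mathbf 1\{X_{g1},X_{g2}\in S\}$. For a set of the second kind, use the response in (5), multiplied by $\mathbf 1\{X_{g1}\in S\}$. Denote the corresponding regression function by $r_S(\sigma)$. Since $A\ge1$, in both cases

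$$
|r_S(\sigma)|\le C,\qquad |Z_g|\le C(1+\epsilon_{g1}^2+\epsilon_{g2}^2).
$$

Condition (b) gives a set $\Theta_S$ of uniformly bounded candidate regression functions with

$$
\log|\Theta_S|\le Ch_S,\qquad \min_{\vartheta\in\Theta_S}\|\vartheta-r_S(\sigma)\|^2\le Ch_S/N .
$$

For sets of the first kind, this follows from (6). For the second kind, we also approximate the scalar $\|\sigma\|^2$ on a grid of mesh $\exp(-h_S)$. By (a), this contributes at most $C/N$ to the squared error.

Write $r=r_S(\sigma)$. The excess losses $\Delta_g=(Z_g-\vartheta)^2-(Z_g-r)^2$ are independent and have mean $\|\vartheta-r\|^2$. They satisfy $E|\Delta_g|^k\le k!C^k\|\vartheta-r\|^2$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2\exp(-h_S-y)$,

$$
\Big|\frac1N\sum_g\Delta_g-\|\vartheta-r\|^2\Big|\le\frac12\|\vartheta-r\|^2+C\frac{h_S+y}{N}
\quad\text{for all }\vartheta\in\Theta_S .
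$$

On this event, the least squares fit $\hat r_S\in\Theta_S$ satisfies $N\|\hat r_S-r\|^2\le C_1(h_S+y)$.

Define

$$
\Gamma(\tau)=\max_{S\in\mathcal S}\{N\|\hat r_S-r_S(\tau)\|^2-C_1h_S\}_+ ,
$$

with $\Gamma=0$ if $\mathcal S$ is empty. Put $\xi=\Gamma(\sigma)$. By (a), $\xi>C_1y$ has probability at most $4\exp(-y)$, so $E\xi\le C$.

Choose $\hat\sigma\in\mathcal F$ with $\Gamma(\hat\sigma)\le\inf_{\mathcal F}\Gamma+1$. The fits take finitely many values, so this choice can be made measurably. The triangle inequality gives

$$
N\|r_S(\hat\sigma)-r_S(\sigma)\|^2\le C(h_S+\xi).
$$

For sets of the first kind, this is (9). For the second kind, (10) follows from $|\hat\sigma^2-\sigma^2|\ge2a|\hat\sigma-\sigma|$, the bound $(\|\hat\sigma\|^2-\|\sigma\|^2)^2\le4b^2\|\hat\sigma-\sigma\|^2$, and $P(S)<t_0$. ∎

### Proof of Theorem 1

Draw the gene effects independently from $\pi_A$ with $A$ finite. If at most one intensity of a gene lies in $T$, all its pairwise variances agree under $\sigma$ and $\tau$. By Lemma 2(i), its two conditional laws are then within $C/A$ in total variation. A gene has two or more intensities in $T$ with probability at most $\binom I2P(T)^2$. The laws of the full data are therefore within $N\{\binom I2P(T)^2+C/A\}$ in total variation. Apply (8) and let $A\to\infty$. ∎

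### Proof of Theorem 2

Partition the line into cells $B_j$ of a fixed width $w\le1$, so small that every member of $\mathcal H$ oscillates by at most $\omega/3$ on each cell. Let $p_j=P(B_j)$, and identify a set of indices with the union of its cells. For such unions, put

$$
\phi(S)=\sum_{j\in S}p_j\{1+N\lambda(S)p_j\}^{-\gamma},\qquad\Phi=\sup_S\phi(S).
$$

Finite unions give the same supremum. Steps 1–5 prove (i), and Steps 3–5 do not use (3).

*Step 1: $\Phi\asymp\Psi_N(A)$.* By (3), $p_j\asymp f$ on $B_j$, so $\Phi\lesssim\Psi_N(A)$.

For the converse, label the cells so that $p_1\ge p_2\ge\cdots$, and put $t_n=\sum_{j\ge n}p_j$. Some cell outside the first $n$ is adjacent to one of them. Hence $p_{n+1}\ge p_n/\Lambda$ and $t_n\le(1+\Lambda)t_{n+1}$.

Given a Borel set $S$ of positive probability, choose $n$ with $t_{n+1}<P(S)\le t_n$, and let $S^*=\{j:j\ge n\}$. The factor $\{1+N\lambda(S)p_j\}^{-\gamma}$ is nondecreasing in $j$, and $\lambda(S^*)\asymp\lambda(S)$. Therefore

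$$
\sum_jP(S\cap B_j)\{1+N\lambda(S)p_j\}^{-\gamma}
\le\sum_{j\in S^*}p_j\{1+N\lambda(S)p_j\}^{-\gamma}\lesssim\phi(S^*).
$$

This gives $\Psi_N(A)\lesssim\Phi$.

*Step 2: the lower bound.* Here $a<\rho b<b$. Fix a finite union of cells $S$, and let $S_\ell$ be its $\ell$-neighborhood. Take a smooth probability density $K$ supported in $[-1,1]$, put $K_\ell=\ell^{-1}K(\cdot/\ell)$, and set

$$
\sigma_0=b-(1-\rho)b\,(\mathbf 1_{S_\ell}*K_\ell).
$$

This function has values in $[\rho b,b]$. It equals $\rho b$ on $S$ and $b$ outside $T=S_{2\ell}$. Its $k$th derivative is bounded by $C_k\ell^{-k}$, so its Hölder constant is at most $C\ell^{-s}$. Fix $\ell$, independently of $S$, to make this at most $L/2$. By (3), $P(T)\lesssim P(S)$.

Divide each cell $B_j$ in $S$ into

$$
M_j=\big\lceil\{1+N\lambda(S)p_j\}^{1/(2s+1)}\big\rceil
$$

equal intervals. In the interior of each, place a rescaled copy $\psi_k$ of a fixed smooth bump, with height $cM_j^{-s}$. For small $c$, all the functions $\sigma_e=\sigma_0+\sum_ke_k\psi_k$ belong to $\mathcal H$. A bump in $B_j$ has $\|\psi_k\|^2\asymp c^2p_jM_j^{-2s-1}$.

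If $e,e'$ differ only at $k$, the average of $\sigma_e$ and $\sigma_{e'}$ equals $\rho b$ on the support of $\psi_k$ and $b$ outside $T$. Thus $G(x,y)$ in (6) vanishes unless $y\in T$. The left side of (7) is consequently at most $C\lambda(S)\|\psi_k\|^2\le C'c^2/N$. For small $c$, Lemma 2 gives

$$
R_N(\mathcal H,A)\gtrsim\sum_{j\in S}p_jM_j^{-2s}\gtrsim\phi(S).
$$

Taking the supremum over $S$ gives $R_N(\mathcal H,A)\gtrsim\Phi$.

*Step 3: the family of sets.* Let $\mathcal S$ consist of all unions of cells $S$ such that

$$
P(S)\ge\Phi\qquad\text{and}\qquad n_j:=N\lambda(S)p_j\ge1\quad\text{for all }j\in S .
$$

This family is finite because $\lambda(S)\le2$. For $S\in\mathcal S$,

$$
1\le\sum_{j\in S}n_j^{1-\gamma}\le2N\lambda(S)\phi(S)\le2N\lambda(S)\Phi . \tag{11}
$$

Set $h_S=C_2N\lambda(S)\Phi$. On each cell of $S$, use a uniform net of radius $n_j^{-\gamma/2}$. The product of these nets has log-cardinality at most $C\sum_jn_j^{1-\gamma}$. Its squared error on $S$, multiplied by $N\lambda(S)$, is at most $\sum_jn_j^{1-\gamma}$. Also $\log(3+\sum_jn_j)\lesssim\sum_jn_j^{1-\gamma}$. For large $C_2$, (11) therefore verifies all conditions of Lemma 3 except summability.

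*Step 4: counting the sets.* For $t>0$, let $\mathcal S_t=\{S\in\mathcal S:t/2<\lambda(S)\le t\}$. Suppose this family is nonempty. Then $t\ge\max(\Phi,A^{-2})$, and $Nt\Phi\ge1/2$ by (11). We claim that

$$
\log|\mathcal S_t|\le C_3Nt\Phi . \tag{12}
$$

Each member is a subset of $W=\{j:Ntp_j\ge1\}$ and has probability at most $t$. Summing $\exp[N\Phi\{t-P(S)\}]$ over all subsets of $W$ gives

$$
\log|\mathcal S_t|\le Nt\Phi+\sum_{j\in W}\exp(-N\Phi p_j). \tag{13}
$$

For $k\ge0$, put $d_k=2^k/(Nt)$, $W_k=\{j:d_k\le p_j<2d_k\}$ and $q_k=P(W_k)$. These groups partition $W$, and $|W_k|\le q_k/d_k$.

If $q_k\le t$, then $\lambda(W_k)\le2t$, so $\Phi\ge\phi(W_k)\ge q_k(5\cdot2^k)^{-\gamma}$. Hence

$$
|W_k|\le5Nt\Phi\,2^{-k(1-\gamma)} .
$$

These groups contribute at most $CNt\Phi$ to (13).

If $q_k>t$, then $\lambda(W_k)\le2q_k$ and $Nq_kd_k\ge1$, so $\Phi\ge q_k(5Nq_kd_k)^{-\gamma}$. Put $y_k=N\Phi d_k$. Since $\gamma/(1-\gamma)=2s$, rearranging gives

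$$
1<q_k/\Phi\le(5y_k)^{2s}.
$$

Thus $y_k>1/5$ and $|W_k|\le5N\Phi^2(5y_k)^{2s}$. As $y_{k+1}=2y_k$, these groups contribute at most

$$
5N\Phi^2\sum_{k:\,y_k>1/5}(5y_k)^{2s}\exp(-y_k)\lesssim N\Phi^2\le Nt\Phi .
$$

This proves (12).

Take $C_2\ge2(C_3+1)$. Then $\sum_{S\in\mathcal S_t}\exp(-h_S)\le\exp(-Nt\Phi)$. The sum of these bounds over dyadic $t$ with $Nt\Phi\ge1/2$ is less than 2, so Lemma 3 applies.

*Step 5: the upper bound.* Let $K_0=\lceil3(b-a)/\omega\rceil$, and take the estimator of Lemma 3 with $t_0=a^2/(4K_0b^2)$. Put $u=\hat\sigma-\sigma$ and $m=(\hat\sigma+\sigma)/2$. Group the cells by the value of $m$ at their left endpoints, using ranges of length $\omega/3$. This partitions the line into at most $K_0$ random sets, on each of which $m$ oscillates by at most $\omega$.

Let $T$ be one of these sets. If $P(T)\le6\Phi$, then $\int_Tu^2dP\le6b^2\Phi$. Otherwise, put $S=\{j\in T:N\lambda(T)p_j\ge2\}$. Then $P(T\setminus S)\le3\phi(T)\le3\Phi$. It follows that $P(S)\ge P(T)/2$ and $\lambda(S)\ge\lambda(T)/2$, so $S\in\mathcal S$.

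If $P(S)\ge t_0A^{-2}$, use (9), Lemma 1(i) and $P(S)\asymp\lambda(S)$. Otherwise, use (10) and $A^{-2}\asymp\lambda(S)$. In either case,

$$
\int_Su^2dP\le C\frac{h_S+\xi}{N\lambda(S)}+\frac{\|u\|^2}{2K_0}
\le C'\Phi(1+\xi)+\frac{\|u\|^2}{2K_0},
$$

where the last inequality uses (11). Add the contribution of $T\setminus S$, sum over $T$, and move $\|u\|^2/2$ to the left. Taking expectations gives, for every density $f$,

$$
R_N(\mathcal H,A)\lesssim\Phi . \tag{14}
$$

*Step 6: the case $\rho<a/b$.* Put $\phi_0=\sum_jp_j(1+Np_j)^{-\gamma}$. By (3), this has the order of the integral in (ii).

For the lower bound, use the bumps of Step 2 with $\sigma_0=(a+b)/2$ and with 1 in place of $\lambda(S)$. By (6), the left side of (7) is at most $C\|\psi_k\|^2$. Letting $S$ increase to $\mathbb R$ gives $R_N(\mathcal H,A)\gtrsim\phi_0$.

For the upper bound, it suffices to take $A=\infty$. Apply Lemma 3 with $\mathcal S=\{\mathbb R\}$ and $h_{\mathbb R}=CN\phi_0$. Condition (a) holds because $N\phi_0\ge N(1+N)^{-\gamma}$. For (b), use the nets of Step 3 on cells with $Np_j\ge1$ and a constant on the other cells. The average $m$ of $\hat\sigma$ and $\sigma$ satisfies $m-\rho Pm\ge\min(a,a-\rho b)>0$. Lemma 1(ii) and (9) now give $E\|\hat\sigma-\sigma\|^2\lesssim\phi_0$. ∎

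### Proof of Theorem 3

The probability integral transform preserves the class and the loss, so assume that $P$ is uniform on $(0,1)$.

For the lower bound in (i), let $t=N^{-1/2}$ and $T=(1-t,1)$. Let $\sigma_0$ equal $\rho b$ on $T$ and $b$ elsewhere, and put $\psi=c\mathbf 1_T$. For small $c$, both functions $\sigma_0\pm\psi$ belong to $\mathcal M$. By (6), the left side of (7) is at most $Cc^2t(t+A^{-2})\le2Cc^2/N$. Lemma 2 gives a lower bound of order $t$.

For the upper bound, take $A=\infty$. Let $\mathcal S$ consist of the intervals $(0,t)$ and $(1-t,1)$ with dyadic $t\in[N^{-1/2},1]$. Nets of radius $(Nt^2)^{-1/3}$ in $L^2\{P(\cdot\mid S)\}$ show that Lemma 3 applies with $h_S=C(Nt^2)^{1/3}$. Summability holds for large $C$ because these numbers grow geometrically.

Fix $S\in\mathcal S$, let $Q=P(\cdot\mid S)$, and let $S^\circ$ be the middle half of $S$. The function $m=(\hat\sigma+\sigma)/2$ is monotone. For $x\in S^\circ$, it follows that $|m-Qm|\ge|m(x)-Qm|$ on a set of $Q$-probability at least $1/4$. Hence $|m(x)-Qm|\le2\operatorname{sd}_Q(m)$, and

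$$
(1-\rho)a\le(1-\rho)Qm\le|m(x)-\rho Qm|+2\operatorname{sd}_Q(m).
$$

Since $\rho>0$, the weight in Lemma 1(ii) is bounded below on $S^\circ$. By (9),

$$
E\int_{S^\circ}(\hat\sigma-\sigma)^2dP\lesssim\frac{h_S}{Nt}\lesssim N^{-2/3}t^{-1/3}.
$$

The sets $S^\circ$ cover $(0,1)$ except for a set of length at most $N^{-1/2}$. Summing over dyadic $t$ proves (i).

For the upper bound in (ii), argue as in Step 6 with $\mathcal S=\{(0,1)\}$ and $h_S=CN^{1/3}$. For the lower bound, divide $(0,1)$ into $M=\lceil N^{1/3}\rceil$ equal intervals. On the $k$th interval, put $\sigma_0=b-(b-a)k/(M+1)$, and let $\psi_k$ be $c/M$ times its indicator. For small $c$, Lemma 2 applies and gives a lower bound of order $M^{-2}$. ∎

### Proof of Corollary 1

In (a) and (b), condition (3) holds. Let $U(x)=P\{y:|y|>|x|\}$, so that $U(X)$ is uniform. Then $f\asymp U^q$, with $q=1$ in (a) and $q=1+1/\beta$ in (b). After this substitution, the best set of probability $t$ is $\{U\le t\}$. Thus

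$$
\Psi_N(A)\asymp\sup_{0<t\le1}\int_0^t\{1+N(t+A^{-2})v^q\}^{-\gamma}dv .
$$

When $q\gamma<1$, the integral has order $t\{1+N(t+A^{-2})t^q\}^{-\gamma}$.

In (a), this has the order of

$$
\min\{t,\ N^{-\gamma}t^{1-2\gamma},\ (A^2/N)^\gamma t^{1-\gamma}\}.
$$

The maximum is attained at $t=\max(N^{-1/2},A^{-2})$ when $\gamma\ge1/2$, and at $t=1$ otherwise. This proves (a).

In (b), if $q\gamma<1$, the maximal order is attained at $t=N^{-1/(1+q)}$ or at $t=1$. If $q\gamma\ge1$, the first of these values still gives the lower bound. The upper bound follows on replacing $\gamma$ by a number strictly between $1/(1+q)$ and $1/q$. Since $1/(1+q)=\beta/(2\beta+1)$, this proves (b).

In (c) and (d), each range $(p,2p]$ contains a bounded number of cell probabilities. For a union of cells with $P(S)=t$, geometric summation gives

$$
\phi(S)\le\sum_{j:\,p_j\le t}\min\{p_j,\ p_j^{1-\gamma}(Nt)^{-\gamma}\}
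\lesssim t\min\{1,(Nt^2)^{-\gamma}\}\le N^{-1/2},
$$

because $\gamma\ge1/2$. The upper bounds follow from (14).

For the lower bounds, use the construction of Step 2 with one cell and one fixed bump $\psi$. It gives functions $\sigma_0\pm\psi\in\mathcal H$ that satisfy the conditions of Theorem 1, with $\mu=b$ and with $T$ an interval of fixed length. Any translate of this pair gives $R_N(\mathcal H,\infty)\gtrsim\|\psi\|^2$, provided that $P(T)\le1/(I\sqrt N)$.

In (c), place the left endpoint of $T$ at the upper $1/(I\sqrt N)$ quantile $z$. Then $0\le z\le\{2\log(I\sqrt N)\}^{1/2}$ and $f(z)\gtrsim N^{-1/2}$. Therefore

$$
\|\psi\|^2\gtrsim f(z)e^{-C(1+z)}\gtrsim N^{-1/2}e^{-C'\sqrt{\log N}}.
$$

In (d), place $T$ strictly inside the given interval. Give weight $1/(I\sqrt N)$ to a fixed continuous density that is supported in $T$ and positive on the support of $\psi$. Give the remaining weight to a continuous density supported in the rest of the interval. Then $\|\psi\|^2\asymp N^{-1/2}$. ∎
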